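# Model Reconstruction at Depth Three without General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the depth up to which linearly independent weights make a ReLU network efficiently reconstructible. Milli, Schmidt, Dragan and Hardt reconstructed such networks from gradient queries at depth two, and asked about depth three.

We give a polynomial-time algorithm that learns, from queries and counterexamples, every three-layer network whose first layer has linearly independent rows. Nothing is assumed about the second layer, whose units may coincide, cancel, or hide first-layer units. For width $h$, the algorithm makes $h$ gradient queries, and its remaining query cost is polylogarithmic in the input dimension. Given unlabeled samples from any distribution, it finds a model that agrees exactly with the network on all but an $\epsilon$ fraction of inputs. Earlier algorithms for this depth required weights in general position.

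At depth four the same task is hard under a standard cryptographic assumption, even when every layer has linearly independent rows.

## 1 Introduction

A service that explains its predictions with input gradients discloses something about its parameters in every answer. Milli, Schmidt, Dragan and Hardt [15] proved that the disclosure can be total. A two-layer ReLU network with $h$ linearly independent hidden units can be recovered from $O(h\log h)$ gradient queries. The first open question in their paper is whether the result extends to depth three.

Later attacks on deeper networks rely on *general position* [6, 7, 10, 16]. They expect each unit to leave its own visible kink in the function. They recognize a first-layer unit because its kink is a whole hyperplane, whereas the kinks of later units bend.

These expectations can fail when weights are sparse or quantized, or when an owner designs the network to resist extraction. For example, writing $u^+=\max(u,0)$,

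$$(v+u^+)^+ + (v-u^+)^+ - 2v^+ \;=\; (u-|v|)^+ .$$

The three outer units cancel when $u<0$, and the gradient does not jump across $u=0$ at all. The first-layer unit is invisible, and the function does not even determine it.

In this work, we show that no such degeneracy protects a three-layer network.

### 1.1 Our contributions

**Reconstruction at depth three.** We keep the independence assumption of [15] on the first layer and add no other structural assumption. A *counterexample* is an input on which the attacker's current copy of the model is wrong.

**Theorem 1** (informal). *Every three-layer ReLU network of width $h$ whose first layer has linearly independent rows can be learned exactly in polynomial time. The algorithm uses $h$ gradient queries, $\mathrm{poly}(h)$ counterexamples, and $\mathrm{poly}(h,L)$ membership queries, where $L$ is the bit precision.*

Counterexamples cannot be avoided at this depth, but unlabeled data from any distribution supply them. The theorem also covers leaky ReLUs and skip connections.

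The algorithm never tries to separate the second-layer units. It learns the exponentially many kinks of the network collectively, as a weighted automaton. When that description keeps failing, the failures certify a new first-layer unit.

**Hardness at depth four.** One more layer changes the answer.

**Theorem 2** (informal). *If random local functions are pseudorandom, then no polynomial-time algorithm learns four-layer networks from samples and gradient queries, even when every weight matrix has linearly independent rows.*

**Conclusion.** Linear independence alone makes a network learnable up to depth three and no further. Our algorithm uses exact arithmetic, its polynomial bounds are large, and it outputs a program for the function rather than a list of weights. Can the output be made a three-layer network? Can noisy answers be tolerated?

## 2 Problem statement: reconstructing a three-layer ReLU network

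The unknown function $f:\mathbb R^d\to\mathbb R$ is

$$f(x)=w^\top \mathrm{ReLU}\big(B\,\mathrm{ReLU}(Ax+b)+c\big),\tag{1}$$

where each hidden layer has at most $h\ge2$ units. Since $\mathrm{ReLU}(t)=(t+|t|)/2$, after renaming parameters this is a special case of

$$f=g_0+\sum_{j\ge1} w_j|g_j|,\qquad g_j=\ell_j+\sum_i B_{ji}|u_i|,\qquad u_i(x)=A_i^\top x+b_i .\tag{2}$$

Here the $\ell_j$ are arbitrary affine functions and each sum has at most $h$ terms. We work with (2) under one assumption:

> The rows of $A$ are linearly independent.

A rational vector has *size* at most $L$ if its entries are integers of absolute value at most $2^L$ divided by a common positive integer that is at most $2^L$. The algorithm is given $h$ and a bound $L\ge\log_2 d$ on the size of the parameter vector.

A *membership query* returns $f(x)$. A *gradient query* returns $\nabla f(x)$, or zero where $f$ is not differentiable.

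The algorithm maintains a hypothesis $\hat f$, which is a polynomial-time program on $\mathbb Q^d$ that makes no queries. An adversary repeatedly supplies a point with $\hat f(x)\ne f(x)$, after which the algorithm may make queries and revise $\hat f$. When no such point remains, $\hat f=f$. This is the exact learning model of Angluin [1]. Query counts and running time depend polynomially on the size of the largest counterexample, which we take to be at most $L$.

**Theorem 1.** *There is an algorithm for which the following holds with probability $1-\delta$, for every sequence of counterexamples.*

1. *It receives at most $\mathrm{poly}(h)$ counterexamples.*
2. *It makes at most $2h+1$ gradient queries, and at most $h$ if $f$ has the form (1).*
3. *It makes $\mathrm{poly}(h,L,\log\frac1\delta)$ membership queries.*
4. *All query points have size $\mathrm{poly}(h,L,\log\frac1\delta)$, and the running time is $\mathrm{poly}(d,h,L,\log\frac1\delta)$.*

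**Corollary 1.** *Let $\mathcal D$ be any distribution on inputs of size at most $L$. From $\mathrm{poly}(h)\,\epsilon^{-1}\log\frac2\delta$ unlabeled samples and polynomially many queries, one can find in polynomial time a hypothesis that satisfies $\Pr_{x\sim\mathcal D}[\hat f(x)\ne f(x)]\le\epsilon$ with probability $1-\delta$.*

*Proof.* Run Theorem 1 with failure probability $\delta/2$, and let $N$ be its bound on counterexamples. Test each hypothesis on $\lceil\epsilon^{-1}\ln(2(N+1)/\delta)\rceil$ fresh samples, labeled by membership queries. Use any error as a counterexample, and stop if there is none. The probability that some hypothesis with error above $\epsilon$ passes its test is at most $\delta/2$. ∎

Queries alone cannot give exact reconstruction. For an integer $0\le t<2^L$, let $u_1=x_2-tx_1$ and $u_2=(t+1)x_1-x_2$. The network $u_1^+-(u_1^+-u_2^+)^+$ satisfies our assumption and vanishes outside the wedge $tx_1<x_2<(t+1)x_1$. These wedges are disjoint, so finding $t$ takes $\Omega(2^L)$ queries.

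## 3 Algorithm

We begin with the geometry. Call the hyperplanes $\{u_i=0\}$ *walls*. On the region where the $u_i$ have sign vector $\tau$, the function $g_j$ equals the affine function

$$\nu_{j,\tau}=\ell_j+\sum_iB_{ji}\tau_iu_i .$$

Let $\mathcal H$ consist of the walls and the zero sets of all nonconstant $\nu_{j,\tau}$ with $j\ge1$. This family has at most $h+h2^h$ members, and $f$ is affine on each cell that they cut out.

If we could list the kinks of $f$ along any segment, together with the change of slope at each, we could evaluate $f$ from a few stored values. The algorithm learns to produce such lists. It has four steps.

1. Extract evidence of an unknown wall from any kink whose magnitude changes unexpectedly.
2. Predict the magnitudes of kinks with automata, using the walls known so far.
3. Convert each counterexample into progress on step one or step two.
4. Use gradients to reduce the dimension to $O(h)$.

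The first three steps use only membership queries. While describing them, we call the dimension $n$ and assume $n\ge2$.

**Precision.** An object is *short* if its size is bounded by a polynomial in $n,h,L$ that can be computed in advance. Members of $\mathcal H$ are short. The polynomial increases a bounded number of times as one construction is built on another, and each construction is taken relative to the bounds that precede it. Sizes do not accumulate across rounds, because the hyperplanes and flats we store are members of $\mathcal H$ or intersections of two members, kept in lowest terms.

We use two standard tools.

* **Perturbation** [12]. Given short $x,e_1,\dots,e_n$, we can compute a short $\varepsilon>0$ with the following property. For every short affine $\lambda$ and every $s\in\{\pm1\}^n$, the value $\lambda(x+\sum_k\varepsilon^ks_ke_k)$ has the sign of the first nonzero term of
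$$\lambda(x),\quad s_1\langle\nabla\lambda,e_1\rangle,\quad\dots,\quad s_n\langle\nabla\lambda,e_n\rangle.\tag{3}$$
No short hyperplane strictly separates the new point from $x$. If the $e_k$ span the directions of an affine space containing $x$, the new point avoids all short proper affine subspaces of that space.
* **Bisection.** Suppose a step function on an interval has short breakpoints and different values at the two ends. Polynomially many evaluations isolate a breakpoint where it changes, and continued fractions recover that breakpoint exactly.

At a short point lying on no member of $\mathcal H$, finite differences give the affine piece of $f$ exactly.

### 3.1 Step one: certifying walls

Let $H=\{\lambda=0\}$ be any hyperplane. A point $p\in H$ is *regular* if it lies on no member of $\mathcal H$ other than $H$. Near such a point, continuity gives

$$f=(\text{an affine function})+J_\lambda(p)\,|\lambda| .$$

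We call $J_\lambda(p)$ the *jump* at $p$. It is locally constant on the regular points of $H$, and it is zero if $H\notin\mathcal H$. The product $J_\lambda(p)|\lambda|$ does not depend on the scaling of $\lambda$. For short $p$ and $\lambda$, a second difference of $f$ across $H$ measures the jump.

**Lemma 1.**

*(a) Suppose $H=\{\lambda=0\}$ is not a wall. If $p\in H$ is regular and has sign vector $\tau$, then*
$$J_\lambda(p)=\sum_{j\ge1\,:\ \nu_{j,\tau}=\kappa_j\lambda}w_j|\kappa_j| ,$$
*where the sum is over those $j$ for which such a scalar $\kappa_j$ exists. As a function of $\tau$, this is a linear combination of at most $2h$ indicators of subcubes.*

*(b) A flat of codimension two lies in at most $5h$ members of $\mathcal H$.*

*Proof.* Near $p$, every $g_j$ equals $\nu_{j,\tau}$. By regularity, each $\nu_{j,\tau}$ with $j\ge1$ is either nonzero at $p$ or a multiple of $\lambda$. This gives the formula.

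For fixed $j$, the functions $\nu_{j,\tau}$ are the vertices of a parallelepiped. Its edge vectors are the nonzero $2B_{ji}u_i$, which are linearly independent, and each vertex corresponds to a subcube of sign vectors. An affine space of dimension $k$ contains at most $2^k$ vertices of a cube, since some $k$ coordinates determine its points.

The multiples of $\lambda$ form a space of dimension one, which proves (a). The affine functions vanishing on a flat of codimension two form a space of dimension two. This allows four members of $\mathcal H$ for each $j$, in addition to at most $h$ walls, which proves (b). ∎

A *crease* is a flat of codimension two that is the intersection of a wall with another member of $\mathcal H$. We can find creases without knowing which wall they lie in.

**Lemma 2.** *Given a short hyperplane $H$ and two short regular points $p,q\in H$ with different jumps, we can find in polynomial time a crease in $H$ that separates $p$ from $q$.*

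The proof is a bisection within $H$ and appears in Appendix A. The next lemma shows that enough creases identify a wall, even one across which $f$ has no jump.

**Lemma 3.** *Let $K$ be a set of known walls. Given more than $h^2$ distinct creases, none contained in a member of $K$, we can find a wall outside $K$ in polynomial time.*

*Proof.* Some wall contains more than $h$ of the creases, and it is the affine hull of any two of them. Conversely, a hyperplane that is not a wall contains at most $h$ creases, since each is its intersection with some wall. We therefore search the affine hulls of pairs for a hyperplane containing more than $h$ of the creases. Such a hyperplane exists, is a wall, and is not in $K$. ∎

### 3.2 Step two: predicting jumps

A *product* is a function of a word $z=(z_1,\dots,z_t)$ that has the form $\prod_k\phi_k(z_k)$. A sum of $N$ products, extended by zero to words of other lengths, is computed by a multiplicity automaton with $N(t+1)$ states. The following is thus a special case of the learning theorem of Beimel, Bergadano, Bshouty, Kushilevitz and Varricchio.

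**Theorem 3** ([4]). *Let $F:\Sigma^t\to\mathbb Q$ be a sum of $N$ products. There is a deterministic learner that makes evaluation queries to $F$, maintains a hypothesis $\hat F(z)=\alpha^\top M_{z_1}\cdots M_{z_t}\omega$, and receives at most $\mathrm{poly}(N,t)$ counterexamples. It uses $\mathrm{poly}(N,t,|\Sigma|)$ evaluations and arithmetic operations.*

The entries of each hypothesis solve linear systems whose coefficients are values of $F$. The bit complexity is therefore polynomial when those values are short. We need two small additions.

* **Unknown alphabet.** Predict zero on words containing an unseen letter, and restart whenever a counterexample introduces one. The number of restarts is at most the number of letters that occur in words with $F\ne0$.
* **Listing.** Given a set of allowed letters at each position, we can list the allowed words with $\hat F\neq0$ at polynomial cost per word. Working backward, compute for each $k$ the span of the vectors $M_{z_{k+1}}\cdots M_{z_t}\omega$ over allowed suffixes. Then search over prefixes, keeping only those whose row vector is not orthogonal to the corresponding span.

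**Frames.** A *frame* consists of an origin $o$, a basis $e_1,\dots,e_n$ and a radius $R$. It defines coordinates by $x=o+\sum_ky_ke_k$. For $s\in\{\pm1\}^n$, set

$$O_s=\{x: s_ky_k>0\text{ for all }k\},\qquad \Delta_s=\mathrm{conv}\{o,\ o+Rs_1e_1,\ \dots,\ o+Rs_ne_n\},\qquad \delta_s=\sum_k\varepsilon^ks_ke_k .$$

The *vertices* and *edges* of the frame are those of the simplices $\Delta_s$. There are $2n+1$ vertices and $O(n^2)$ edges in total. We fix an order on the edges and an orientation of each.

**Lemma 4.** *Given a set $K$ of known walls, we can compute a short frame with these properties.*

*(i) Every wall in $K$ is a coordinate hyperplane.*

*(ii) Every member of $\mathcal H$ that meets $O_s$ strictly separates two vertices of $\Delta_s$.*

*(iii) No wall outside $K$ contains a vertex, and no two walls outside $K$ meet on an edge.*

The proof is in Appendix A.

**All hyperplanes at once.** Fix this frame. We encode an orthant $s$ and a short affine function $\lambda=\beta_0+\sum_k\beta_ky_k$ as the word

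$$\big(\beta_0,(s_1,\beta_1),\dots,(s_n,\beta_n)\big).$$

The word is *admissible* for an edge $E=[a,b]$ if $E\subseteq\Delta_s$, $\lambda(a)=1$ and $\lambda(b)<0$. In that case $H=\{\lambda=0\}$ meets the shifted edge $E+\delta_s$ at a point $p_E(s,\lambda)\in O_s$.

This point is regular. It is the perturbation of $H\cap E$ along the projections of the $e_k$ onto $H$ parallel to $E$, and those projections span the directions of $H$. Define

$$F_E(s,\lambda)=J_\lambda\big(p_E(s,\lambda)\big)$$

for admissible words, and $F_E=0$ for all other words. We can evaluate $F_E$ by membership queries.

The next lemma is the core of the analysis. It holds no matter how many walls are still unknown.

**Lemma 5.** *The function $F_E$ is a sum of $O(h^2n^2)$ products. The words with $F_E\ne0$ use $O(h^2n)$ letters in total, all of them short. For each $s$, at most $N_0=h(h+2)$ functions $\lambda$ have $F_E(s,\lambda)\ne0$.*

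*Proof.* The condition $E\subseteq\Delta_s$ fixes at most two entries of $s$, so its indicator is a product. We multiply every term below by this indicator and consider only such $s$.

By (iii), the unknown walls cross $E$ at distinct interior points $c_1,\dots,c_t$, listed in order, with $t\le h$. Put $c_0=a$ and $c_{t+1}=b$. The corresponding points of $E+\delta_s$ occur in the same order. They have the form

$$c_i(s)=c_i+\sum_k\varepsilon^ks_k\big(e_k-\gamma_{ik}(b-a)\big),$$

where the $\gamma_{ik}$ do not depend on $s$.

Between $c_i(s)$ and $c_{i+1}(s)$, the signs of the unknown walls are independent of $s$. A known wall contributes a multiple of $|y_k|=s_ky_k$ to $g_j$. Near this $i$-th piece of the shifted edge, $g_j$ therefore equals an affine function $\nu_{ijs}$ with two properties.

* Its constant term is independent of $s$, and its coefficient of $y_k$ depends only on $s_k$.
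* Its restriction to the line through $E$ is independent of $s$. Indeed, on that line $y_k$ vanishes unless $E$ fixes $s_k$.

It follows that each value $g_j(c_i(s))$ has the form $\alpha_0+\sum_k\varepsilon^k\alpha_k(s_k)$. By (3), its sign is that of the first nonzero coefficient. Splitting according to the position of that coefficient gives

$$\text{each event }\ \operatorname{sgn} g_j(c_i(s))=+1,\ -1,\ 0\ \text{ has an indicator that is a sum of at most } n+1 \text{ products.}\tag{4}$$

*Words whose hyperplane is not a wall.* The regular point $p_E(s,\lambda)$ lies strictly inside one of the pieces. Suppose $\nu_{ijs}$ is a nonzero multiple of $\lambda$. The multiplier is then $\nu_{ijs}(a)$, and the point lies inside piece $i$ exactly when $g_j$ has strictly opposite signs at the ends of that piece. By Lemma 1(a), $F_E$ agrees on these words with

$$\sum_{i,j}w_j\,|\nu_{ijs}(a)|\cdot\mathbb I\Big\{\lambda=\frac{\nu_{ijs}}{\nu_{ijs}(a)}\Big\}\cdot\mathbb I\big\{g_j(c_i(s))\,g_j(c_{i+1}(s))<0\big\}.\tag{5}$$

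The sum is over the pairs with $\nu_{ijs}(a)\nu_{ijs}(b)<0$. Neither this condition nor $\nu_{ijs}(a)$ depends on $s$. The first indicator is a product, because it tests each $\beta_k$ against a value that depends only on $s_k$. By (4), the second is a sum of at most $2(n+1)^2$ products.

Expression (5) vanishes on inadmissible words. It also vanishes on walls, since no wall passes through the inside of a piece.

*Words whose hyperplane is a wall.* A known wall is never admissible. So $\lambda$ is the function that defines the wall through some $c_i$, scaled to have $\lambda(a)=1$, and $p_E(s,\lambda)=c_i(s)$. Near this point $g_j=\mu+\theta|\lambda|$, where $\mu=(\nu_{i-1,j,s}+\nu_{ijs})/2$ and $\theta$ is independent of $s$.

The term $g_0$ contributes a constant to the jump. For $j\ge1$ there are two cases.

* If $g_j(c_i(s))\ne0$, the jump of $|g_j|$ is $\theta\operatorname{sgn} g_j(c_i(s))$.
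* If $g_j(c_i(s))=0$, regularity forces both $\mu\pm\theta\lambda$ to be multiples of $\lambda$. Then $\mu=\mu(a)\lambda$, and the jump of $|g_j|$ is $\max(|\mu(a)|,|\theta|)$, which is independent of $s$.

By (4), each wall therefore adds $O(hn)$ products, each multiplied by the indicator of one fixed $\lambda$.

This proves the bound on the number of products. Moreover, if $F_E(s,\lambda)\ne0$, then $\lambda$ is one of at most $h$ walls or one of at most $h(h+1)$ functions $\nu_{ijs}/\nu_{ijs}(a)$. As $s$ varies, each of these uses at most $2n+1$ letters. The other two claims follow. ∎

**One hyperplane at a time.** The function $F_E$ describes a hyperplane at only one point per orthant. An unknown wall can make its jump vary within an orthant. We handle such a hyperplane with a separate procedure, which we call its *tracker*.

**Lemma 6.** *For any $H=\{\lambda=0\}\in\mathcal H$, there is a polynomial-time procedure that maintains a prediction of $J_\lambda$ at all regular points of $H$, and revises it when given a short regular point where it is wrong. It receives at most $\mathrm{poly}(h,n)$ such points. It may halt and declare that $H$ is a wall, and such a declaration is always correct.*

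*Proof.* The tracker keeps a list of creases in $H$, defined by affine functions $a_1,\dots,a_r$ on $H$. The list is initially empty.

If $H$ is not a wall, the $a_i$ are multiples of the restrictions of distinct $u_i$. Hence $r\le h$. Restricting independent linear functions to a hyperplane lowers their rank by at most one, so the linear parts of the $a_i$ have rank at least $r-1$. If either condition fails, declare that $H$ is a wall.

Otherwise choose a frame of $H$ whose coordinates include a maximal subfamily of the $a_i$ with independent linear parts. At most one function $a_*=\alpha_0+\sum_k\alpha_ky_k$ is left over. Take $R>|\alpha_0/\alpha_k|$ whenever $\alpha_k\ne0$.

For a regular point $p$, let $s$ be the signs of its coordinates, with zero counted as positive. One of the numbers $\alpha_0,s_1\alpha_1,s_2\alpha_2,\dots$ has the sign of $a_*(p)$. So $a_*$ has that sign at some vertex of $\Delta_s$. Let $v$ be the first such vertex, or the origin if nothing is left over. The point $v+\delta_s$ is regular, and no listed crease separates it from $p$.

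For each vertex $v$, run the learner of Theorem 3 on
$$F_v(s)=J_\lambda(v+\delta_s),$$
and predict $\hat F_v(s)$ at $p$. If the prediction is wrong, compare $J_\lambda(p)$ with $F_v(s)$.

* If they agree, $s$ is a counterexample for the learner of $v$.
* If they differ, Lemma 2 gives a new crease. Add it to the list and restart these learners.

Suppose $H$ is not a wall. By (3), the sign of each $u_i$ at $v+\delta_s$ is either constant or equal to $\pm s_k$ for one fixed $k$. Lemma 1(a) then shows that $F_v$ is a sum of at most $2h$ products. So if a learner exceeds the time or counterexample bound of Theorem 3 for $N=2h$, we may correctly declare that $H$ is a wall.

There are at most $h$ restarts and fewer than $2n$ learners at any time, which gives the stated bounds. ∎

### 3.3 Step three: from jumps to function values

The algorithm stores:

* a set $K$ of known walls, initially empty;
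* the frame of Lemma 4 and the values of $f$ at its vertices;
* a learner for each $F_E$;
* a set of *watched* hyperplanes, each with a tracker and one recorded crease.

At a regular point $p\in H\cap O_s$, the predicted jump $\hat J_\lambda(p)$ is defined as follows. If $H$ is watched, use its tracker. Otherwise, let $E=[a,b]$ be the first edge of $\Delta_s$ whose endpoints $H$ strictly separates, scale $\lambda$ so that $\lambda(a)=1$, and predict $\hat F_E(s,\lambda)$. If there is no such edge, predict zero.

Given an input $x$, perturb it to a point $x'$. We require that $x'$ lie on no short hyperplane, and that the open segments from $x'$ to the vertices meet short hyperplanes one at a time. Both hold if $x'$ also avoids the affine hull of each vertex with each short flat of codimension two.

Let $O_s$ be the orthant containing $x'$, and let $T$ be the affine function that agrees with $f$ near $x'$. Then $T(x)=f(x)$, since $x$ lies in the closure of the cell of $x'$. Walking from $x'$ to a vertex $v$ of $\Delta_s$ gives

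$$T(v)=f(v)-2\sum_{H}J_\lambda\big(H\cap[x',v]\big)\,|\lambda(v)| ,\tag{6}$$

where the sum is over the hyperplanes $H=\{\lambda=0\}$ that strictly separate $x'$ from $v$. All the crossing points are regular and lie in $O_s$. The $n+1$ values in (6) determine $T$, which suggests the following hypothesis.

> **Algorithm 1a: Evaluation of $\hat f(x)$**
>
> 1. Compute $x'$ and $s$.
> 2. For each edge $E$ of $\Delta_s$, list the $\lambda$ with $\hat F_E(s,\lambda)\ne0$. If a list reaches length $N_0+1$, stop and return $0$.
> 3. Let $\mathcal L$ consist of the listed hyperplanes and the watched hyperplanes.
> 4. For each vertex $v$ of $\Delta_s$, compute $\hat T(v)$ from (6), using only hyperplanes in $\mathcal L$ and their predicted jumps.
> 5. Extend $\hat T$ to an affine function and return $\hat T(x)$.

This takes polynomial time and makes no queries.

**Lemma 7.** *Suppose $\hat f(x)\ne f(x)$ and Algorithm 1a did not stop at line 2. Then we can find in polynomial time a hyperplane $H$ and a regular point $p\in H\cap O_s$ at which the predicted jump is wrong.*

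*Proof.* Compute $T$ by finite differences. Since $\hat T(x)\ne T(x)$, some vertex $v$ has $\hat T(v)\ne T(v)$. Measure the jump wherever a member of $\mathcal L$ crosses the open segment $(x',v)$. If one of these differs from its prediction, we are done.

Otherwise subtract from $f$ the term $\hat J_\lambda|\lambda|$ for each of these crossings. Along the segment, the remainder has kinks only at hyperplanes outside $\mathcal L$. By (6), its value at $v$ differs by $\hat T(v)-T(v)\ne0$ from the extrapolation of its first affine piece. Its first and last pieces are therefore different, and bisection finds a kink $p$.

The affine pieces of $f$ on the two sides of $p$ reveal the hyperplane $H$. Its jump at $p$ is nonzero, while its predicted jump is zero because $H\notin\mathcal L$. ∎

> **Algorithm 1b: Response to a counterexample $x$**
>
> 1. If a list in Algorithm 1a reached length $N_0+1$, evaluate $F_E$ on its words. Give a word with $F_E=0$ to the learner of $E$, and return.
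> 2. Find $H$ and $p$ by Lemma 7.
> 3. If $H$ is watched, give $p$ to its tracker.
> 4. Otherwise let $E$ and $\lambda$ be as in the prediction rule, and set $q=p_E(s,\lambda)$.
>    * If $J_\lambda(q)=J_\lambda(p)$, give the word $(s,\lambda)$ to the learner of $E$.
>    * If not, find a crease separating $p$ from $q$ by Lemma 2. Record it and start watching $H$.
> 5. If a tracker has declared a wall, or more than $h^2$ distinct creases are recorded, obtain a new wall from Lemma 6 or Lemma 3. Add it to $K$, discard everything except $K$, and restart.

**Theorem 4.** *Algorithms 1a and 1b learn every function of the form (2) on $\mathbb R^n$ with independent rows, deterministically and without gradient queries. They receive $\mathrm{poly}(h,n)$ counterexamples, run in time $\mathrm{poly}(h,n,L)$, and query only short points.*

*Proof.* We first check that each line of Algorithm 1b can be carried out.

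In line 1, a word with $F_E=0$ exists by the last claim of Lemma 5. It is a counterexample because $\hat F_E\ne0$ on every listed word.

In line 4, either the true jump or the predicted jump is nonzero. If the true jump is nonzero, then $H\in\mathcal H$ and the edge $E$ exists by Lemma 4(ii). If the predicted jump is nonzero, $E$ exists by the prediction rule. When $J_\lambda(q)=J_\lambda(p)$, we have $F_E(s,\lambda)=J_\lambda(p)\ne\hat F_E(s,\lambda)$, so the word is a counterexample.

A recorded crease meets the segment $[p,q]\subset O_s$, so it lies in no known wall. A watched hyperplane also meets an open orthant, so it is not a known wall. Line 5 therefore adds a true wall outside $K$, and there are at most $h$ restarts.

Between restarts, at most $h^2+1$ distinct creases are recorded. By Lemma 1(b), at most $5h(h^2+1)$ hyperplanes are watched. Every counterexample does one of three things: it adds a watched hyperplane, gives an error to a tracker, or gives an error to one of the $O(n^2)$ edge learners. Each tracker receives $\mathrm{poly}(h,n)$ errors by Lemma 6. Each edge learner receives $\mathrm{poly}(h,n)$ errors by Lemma 5 and Theorem 3.

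This bounds the number of counterexamples. Each response takes polynomial time and uses only short points. ∎

### 3.4 Step four: removing the dimension with gradients

Restricting $f$ to the span of the gradients seen so far could destroy the independence of its first layer. We preserve independence by adding $h$ random directions.

*Proof of Theorem 1.* Draw $G\in\mathbb Z^{d\times h}$ with independent entries uniform on $\{1,\dots,\lceil4h2^h/\delta\rceil\}$. By the Schwartz–Zippel lemma, with probability at least $1-\delta$ the matrix $AG$ has full row rank and the first column $\xi$ of $G$ is parallel to no member of $\mathcal H$. Assume both events from now on.

Maintain a matrix $\Gamma$, initially empty, whose columns are linearly independent gradients of $f$. Define

$$M=[\,\Gamma\ \ G\,],\qquad y(x)=\big((\Gamma^\top\Gamma)^{-1}\Gamma^\top x,\ 0\big),\qquad \bar x=My(x).$$

Thus $\bar x$ is the orthogonal projection of $x$ onto the column span of $\Gamma$. The function $f_0(y)=f(My)$ has the form (2), and its first-layer matrix $AM$ has independent rows. Run the algorithm of Theorem 4 on $f_0$, and use the hypothesis $\hat f(x)=\hat f_0(y(x))$.

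Let $x$ be a counterexample. If $f(\bar x)=f(x)$, then $y(x)$ is a counterexample for $\hat f_0$, and we pass it on.

Otherwise bisect the segment $[\bar x,x]$, always keeping endpoints at which $f$ has different values. Members of $\mathcal H$ cross this segment at parameters of size $\mathrm{poly}(h,L)$. After $\mathrm{poly}(h,L)$ steps, the interval contains at most one rational of that size, and we split it there. We obtain a subsegment that no member of $\mathcal H$ crosses and on which $f$ has nonzero slope.

Query the gradient at its midpoint, displaced by a sufficiently small multiple of $\xi$. This point lies in a cell whose closure contains the subsegment. The gradient there is not orthogonal to $x-\bar x$, so it is outside the span of $\Gamma$. Append it to $\Gamma$ and restart.

Every gradient of $f$ lies in the span of the rows of $A$ and the vectors $\nabla\ell_j$. This space has dimension at most $2h+1$, and at most $h$ for the network (1). This bounds both the gradient queries and the restarts, and it shows that $n\le3h+1$.

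Finally, gradients of $f$ have size $O(L+\log h)$. Sums over $d$ coordinates add only $\log_2d\le L$ bits, and every matrix we invert here has order $O(h)$. So the parameters of $f_0$, the points $y(x)$ and all query points have size $\mathrm{poly}(h,L,\log\frac1\delta)$. The remaining bounds follow from Theorem 4. ∎

## 4 Hardness at depth four

We use the assumption on random local functions adopted by Daniely and Vardi [11].

**Assumption 1.** *For every constant $t>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $z\in\{0,1\}^m$ uniformly, and draw $m^t$ independent uniform $k$-tuples $e$ of distinct indices. Every polynomial-time algorithm that is given the tuples distinguishes the labels $P(z_e)$ from uniform bits with advantage at most $1/3$, for all large $m$.*

The assumption implies that one-way functions exist, and hence that unforgeable signatures exist [17]. Following Angluin and Kharitonov [2], we use signatures to make queries useless. The additional work is to do so for real inputs and gradients while giving every layer full row rank.

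**Theorem 2.** *Under Assumption 1, no polynomial-time algorithm with samples, membership queries and gradient queries achieves the guarantee of Corollary 1, with $\epsilon=\delta=1/20$, for four-layer ReLU networks in which every weight matrix has linearly independent rows.*

*Proof.* Encode a tuple $e$ by $y\in\{0,1\}^{k\times m}$, where $y_{a,l}=1$ exactly when $e_a=l$. For $b\in P^{-1}(1)$, let $S_b=\{(a,l):z_l\ne b_a\}$. Let $N(y)$ count the $b$ for which $y$ vanishes on $S_b$. If $y$ encodes $e$, then $N(y)=P(z_e)$.

Generate a signature key pair. There is a public 3-CNF formula of size $\mathrm{poly}(km)$ whose satisfying assignments $\xi$ consist of a message $y$, a valid signature on $y$, and the wire values of the verifier.

*The network.* Its inputs are $\xi$ and one extra variable $\zeta_r$ for each second-layer unit $r$. The first weight matrix is the identity. Below, $\xi$ and $\zeta$ denote the nonnegative outputs of the first layer.

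The second layer has the following units, each using its own $\zeta_r$:

* $U_{i,c}=(\xi_i-c+\zeta_r)^+$ for each variable $i$ and each $c\in\{0,\frac12,1\}$;
* $U_C=(1-\sigma_C+\zeta_r)^+$ for each clause $C$, where $\sigma_C$ is the sum of its literals $\xi_i$ or $1-\xi_i$;
* $V_b=(\zeta_r-1)^+$ for each $b\in P^{-1}(1)$;
* one unit $Z$ that sums all the $\zeta_r$, including its own.

The columns of this layer belonging to $\zeta$ form a triangular matrix with unit diagonal, so its rows are independent. Define the public penalty

$$\pi=8\Big(\sum_i\big(U_{i,0}-2U_{i,1/2}+2U_{i,1}\big)+\sum_CU_C+3Z\Big),$$

and let

$$f=\sum_{b\in P^{-1}(1)}\Big(1-\pi-3\sum_{i\in S_b}U_{i,1/2}-V_b\Big)^+ .$$

The rows of the third layer are independent, since $V_b$ feeds only unit $b$.

*What the network computes.* Each $\zeta_r$ raises its unit by between $0$ and $\zeta_r$. Therefore

$$\pi\ \ge\ 8\Big(\sum_i\mathrm{dist}(\xi_i,\{0,1\})+\sum_C(1-\sigma_C)^++Z\Big).$$

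If $\pi>1$, then $f$ vanishes in a neighborhood of the input.

If $\pi\le1$, each $\xi_i$ is within $1/8$ of a bit $\bar\xi_i$, each $\zeta_r$ is at most $1/8$, and $\bar\xi$ satisfies the formula. Every $V_b$ is zero. The unit $U_{i,1/2}$ is zero when $\bar\xi_i=0$ and at least $3/8$ when $\bar\xi_i=1$. Hence, in a neighborhood of the input,

$$f=N(\bar y)\,(1-\pi)^+,\tag{7}$$

where $\bar y$ is the message contained in $\bar\xi$.

*The reduction.* Let $\mathcal D$ draw a random tuple, sign its encoding, and output the resulting assignment with $\zeta=0$. On such an input $\pi=0$ and $f=P(z_e)$.

Suppose a learner exists. For large $m$ it runs in time $m^c$, where $c$ does not depend on $t$ or $k$. Choose $t>c+1$. Given the tuples and labels of Assumption 1, generate keys and use successive tuples as the learner's samples.

Answer a query with zero value and zero gradient if $\pi>1$. Otherwise, if $\bar y$ has already been signed, answer from (7), with the given label in place of $N(\bar y)$. In the remaining case, abort and use the zero hypothesis.

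With the true labels the simulation is exact until it aborts. An abort exhibits a forged signature, so it has negligible probability. The final hypothesis therefore predicts the label of the last tuple, which was never used, with probability at least $9/10-o(1)$. With uniform labels this probability is at most $1/2$. The advantage exceeds $1/3$, a contradiction. ∎

The independence assumption in Theorem 1 cannot simply be dropped either. Delete the first layer and the variables $\zeta$, and add $8\sum_i(-\xi_i)^+$ to $\pi$. The same proof then applies to a three-layer network whose first layer has dependent rows.

## 5 Related work

Milli et al. [15] introduced learning from input gradient queries and solved depth two under linear independence. Searching for a kink between two inputs goes back to Baum [3]. Rolnick and Kording [16] and Carlini, Jagielski and Mironov [7] used the bending of kinks to tell layers apart, and Canales-Martínez et al. [6] developed an efficient method for recovering signs. These attacks are designed for networks in general position.

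The closest result is that of Daniely and Granot [10], who extract three-layer networks with independent first-layer rows in polynomial time. They also assume a quantitative form of general position, and that the function computed by the top two layers has nonzero partial derivatives throughout the positive orthant. Under these conditions they need no counterexamples and they output a network. Theorem 1 removes both conditions, and the example in Section 2 shows that counterexamples then become necessary.

Chen, Klivans and Meka [9] learn arbitrary two-layer networks from queries, to small squared error under the Gaussian distribution. Chen, Gollakota, Klivans and Meka [8] show that this task is cryptographically hard at some larger constant depth. Their question of where the transition occurs concerns unrestricted weights and Gaussian inputs. Our results locate it for independent weights and arbitrary inputs.

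Several of our tools are borrowed. The automaton learner is that of Beimel et al. [4]. Lemma 3 adapts the high-degree rule for vertex cover of Buss and Goldsmith [5], which Langerman and Morin [14] used for geometric covering. Recovering the span of the first layer from gradients appears in Jayaram, Woodruff and Zhang [13]. Theorem 2 combines the signature technique of [2] with the encoding of local functions in [11].

## References

1. D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
2. D. Angluin and M. Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 1995.
3. E. B. Baum. Neural net algorithms that learn in polynomial time from examples and queries. *IEEE Transactions on Neural Networks*, 1991.
4. A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 2000.
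5. J. F. Buss and J. Goldsmith. Nondeterminism within P. *SIAM Journal on Computing*, 1993.
6. I. A. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute and A. Shamir. Polynomial time cryptanalytic extraction of neural network models. *EUROCRYPT*, 2024.
7. N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
8. S. Chen, A. Gollakota, A. R. Klivans and R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. arXiv:2202.05258, 2022.
9. S. Chen, A. R. Klivans and R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
10. A. Daniely and E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
11. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
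12. H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Transactions on Graphics*, 1990.
13. R. Jayaram, D. P. Woodruff and Q. Zhang. Span recovery for deep neural networks with applications to input obfuscation. arXiv:2002.08202, 2020.
14. S. Langerman and P. Morin. Covering things with things. *Discrete & Computational Geometry*, 2005.
15. S. Milli, L. Schmidt, A. D. Dragan and M. Hardt. Model reconstruction from model explanations. arXiv:1807.05185, 2018.
16. D. Rolnick and K. P. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
17. J. Rompel. One-way functions are necessary and sufficient for secure signatures. *STOC*, 1990.

## A Omitted proofs for Algorithm 1

**Proof of Lemma 2.** One of the two jumps is nonzero, so $H\in\mathcal H$. The other members of $\mathcal H$ cut $H$ along flats, and the jump is constant on each resulting cell of $H$.

Perturb $q$ within $H$ to a point $q'$ in the same cell. We may require $q'$ to avoid the affine hull of $p$ with the intersection of any two distinct flats, since each such hull is a short proper affine subspace of $H$. The segment $[p,q']$ then meets the flats one at a time. Bisection finds a point $z$ on it where the jump changes. This point lies on exactly one flat $Z$, and $Z$ separates $p$ from $q$.

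Since $z$ is short, we can compute a ball around it that meets no other flat. Within this ball, the jump takes one value on each side of $Z$. Take a piece of the segment around $z$ that lies well inside the ball. Translate it slightly in each of $n-2$ directions that complete its own direction to a basis for $H$, and repeat the bisection on each translate. Together with $z$, this gives $n-1$ affinely independent points of $Z$, which determine it.

If $H$ is a wall, then $Z$ is a crease by definition. If not, Lemma 1(a) shows that some $u_i$ changes sign at $z$. Then $Z$ is the intersection of $H$ with that wall, and is again a crease. ∎

**Proof of Lemma 4.** The walls in $K$ have independent normals. Complete these normals to a basis, let $e_1,\dots,e_n$ be the dual basis, and choose a short point $o'$ in the intersection $C$ of the known walls. If $K$ is empty, $C=\mathbb R^n$. Any origin in $C$ gives (i).

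Write a member of $\mathcal H$ as the zero set of $\lambda=\beta_0+\sum_k\beta_ky_k$. The coefficients $\beta_1,\dots,\beta_n$ are short and do not depend on the origin. We can thus choose a short $R$ that exceeds $|\beta_0/\beta_k|$ for every member, every nonzero $\beta_k$, and every origin within distance one of $o'$.

If $\lambda$ vanishes somewhere in $O_s$, the numbers $\beta_0,s_1\beta_1,\dots,s_n\beta_n$ include a positive one and a negative one. At the corresponding vertices of $\Delta_s$, the function $\lambda$ has these same signs. This gives (ii).

With the basis and $R$ fixed, every vertex is a fixed translate of the origin. By linear independence, every nontrivial linear combination of the unknown $u_i$ is nonconstant on $C$. So the condition that a given unknown wall contains a given vertex confines the origin to a short proper affine subspace of $C$.

Next take two unknown walls, defined by $u$ and $u'$, and an edge. Choose a short nontrivial combination $\gamma u+\gamma'u'$ that is constant along the edge. If the two walls meet on the edge, this combination vanishes at its endpoints. That again confines the origin to a short proper affine subspace of $C$.

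Perturbing $o'$ within $C$ avoids all of these subspaces and gives (iii). ∎
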